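# THE LIMIT DYNAMICS OF AN ANCHORED ALGORITHM FOR QUASI-VARIATIONAL INCLUSION AND FIXED POINT PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang and Lou asserted that a forward–backward iteration with the anchor inside the resolvent converges to the common solution nearest to the anchor. We show that this is false and find the true limit when the step sizes converge. We then determine which flows the iterates can follow on their set of cluster points under the original hypotheses. A flow on a compact metric space occurs if and only if it is chain transitive and its set of rest points embeds in the line. Only the step sizes need to vary. One problem in $\ell^2$ produces all these flows, and every problem in $\mathbb R^d$ satisfying a smoothness and nondegeneracy condition at one boundary point of its solution set produces all those of dimension at most $(d-2)/2$. This dimension bound is sharp. Finally, a finite polyhedron is homeomorphic to the whole cluster set of some run if and only if it is connected and no three of its bridges meet.

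**Keywords:** nonexpansive mapping; maximal monotone operator; cluster point; chain transitive flow; embedding theorem.

**2020 AMS Subject Classification:** 47J25, 47H05, 47H09, 37B20.

## 1. Introduction

Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$. Let $A:C\to H$ be $\alpha$-inverse strongly monotone, let $B$ be maximal monotone with domain in $C$, and let $S:C\to C$ be nonexpansive. We consider the problem
$$0\in Az+Bz,\qquad Sz=z,\tag{1.1}$$
whose solution set $F$ is assumed nonempty. Two special cases are of interest.

(a) If $B$ is the normal cone operator $N_C$, the inclusion is a variational inequality.

(b) If $A$ is a gradient and $B$ is a subdifferential, it is a convex minimization problem.

Takahashi, Takahashi and Toyoda [1] approximated the projection $P_Fu$ of an anchor $u\in C$ by a Halpern-type method. Wang and Lou [2] placed the anchor inside the resolvent $J_\lambda=(I+\lambda B)^{-1}$:
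$$x_{n+1}=\beta_nx_n+(1-\beta_n)SJ_{\lambda_n}\big(\alpha_nu+(1-\alpha_n)(x_n-\lambda_nAx_n)\big).\tag{1.2}$$
Here $x_0\in C$, $\alpha_n,\beta_n\in(0,1)$, and

(i) $\alpha_n\to0$ and $\sum\alpha_n=\infty$;

(ii) $0<\liminf\beta_n\le\limsup\beta_n<1$;

(iii) $\lambda_n\in[a,b]\subset(0,2\alpha)$ and $\lambda_{n+1}-\lambda_n\to0$.

(In [2], condition (ii) is printed with two lower limits, but the proof uses the form above.) A sequence generated by (1.2) under (i)–(iii) will be called a *run*. We put
$$\gamma_n=(1-\beta_n)\alpha_n,\qquad t_n=\sum_{j<n}\gamma_j.$$

Theorem 3.1 of [2] states that every run converges to $P_Fu$. The case $S=I$ is attributed there to Liou [3]. However, take $H=C=\mathbb R$, $S=I$, $A\equiv1$, $B\equiv-1$ and $u=0$. Then $F=\mathbb R$ and
$$x_{n+1}=(1-\gamma_n)x_n+\gamma_n\lambda_n.\tag{1.3}$$
For a constant step size $\lambda$ the limit is $\lambda$, whereas $P_Fu=0$. The error lies in identity (3.2) of [2]. A forward step of length $(1-\alpha_n)\lambda_n$ followed by a backward step of length $\lambda_n$ need not fix a solution.

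Our purpose is to find out how much of the theorem can be saved. We prove that every run is relatively compact and follows a projected differential inclusion driven by the step sizes. We then show that, in the time $t_n$, a run can follow a flow on its cluster set exactly when the flow is chain transitive and its rest points form a set that embeds in $\mathbb R$. In the constructions the operators, the anchor, $\{\alpha_n\}$ and $\{\beta_n\}$ are fixed before the flow is given. We also classify the polyhedra that are cluster sets. Every closed connected smooth manifold is one, but the letter Y is not.

The counterexamples for related Halpern schemes in [4, 5] rely on $\beta_n\to1$ or on summable anchor weights, which (i) and (ii) exclude. The closest classification is due to Benaïm and Hirsch [6], who identified the limit sets of precompact asymptotic pseudotrajectories with the chain transitive flows. In their converse the dynamical system is chosen to suit the flow. Here it is prescribed, and only one scalar sequence is free.

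Our constructions belong to the tradition of the embedding theorems of Bebutov–Kakutani [7] and Takens [8]. The use of Baire category and partitions of unity for such embeddings is known; see Gutman [9]. Recovering a state by driving a stable linear system, in particular through a Laplace transform of the past, is known from observer theory [10] and reservoir computing [11]. In our setting the driven system is nonlinear and cannot be designed, and the flow is only continuous.

## 2. Preliminaries

The following facts can be found in [12]. The set $F$ is closed and convex, $I-S$ is demiclosed, and the graph of $B$ is sequentially closed in the weak × strong topology. The maps $P_F$ and $J_\lambda$ are firmly nonexpansive, and
$$\|J_\lambda x-J_\mu x\|\le|1-\mu/\lambda|\,\|x-J_\lambda x\|,\tag{2.1}$$
$$\|(I-\lambda A)x-(I-\lambda A)y\|^2\le\|x-y\|^2-\lambda(2\alpha-\lambda)\|Ax-Ay\|^2.\tag{2.2}$$

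For $z,z'\in F$, monotonicity of $B$ gives $\alpha\|Az-Az'\|^2\le\langle Az-Az',z-z'\rangle\le0$. So $A$ is constant on $F$, and **we write $v$ for its value there**. Every nonempty closed convex set $F$ and every pair $u,v\in H$ arise from a problem of type (b), namely
$$C=H,\qquad S=I,\qquad A\equiv v,\qquad B=N_F-v.\tag{2.3}$$

We use the following definitions.

(1) A *flow* $(X,\varphi)$ is a continuous action of $\mathbb R$ on a nonempty compact metric space. Its *rest set* $E$ consists of the points fixed by every $\varphi_t$. We write $\dim X$ for covering dimension.

(2) An *$(\varepsilon,T)$-chain* from $p$ to $q$ consists of points $p=p_0,\dots,p_m=q$, $m\ge1$, and times $s_j\ge T$ with $\operatorname{dist}(\varphi_{s_j}p_j,p_{j+1})<\varepsilon$. The flow is *chain transitive* if such chains exist for all $p,q\in X$ and $\varepsilon,T>0$.

(3) A flow is *admissible* if it is chain transitive and $E$ is homeomorphic to a possibly empty subset of $\mathbb R$.

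(4) The *cluster set* $\Omega$ of a run is the set of its strong cluster points. The run *realizes* $(X,\varphi)$ if there is a homeomorphism $\Psi$ of $X$ onto $\Omega$ such that, for $n_i\to\infty$,
$$x_{n_i}\to\Psi(p)\ \text{ and }\ t_{m_i}-t_{n_i}\to t\quad\Longrightarrow\quad x_{m_i}\to\Psi(\varphi_tp).$$

**Lemma 2.1** (see [13]). *Let $\{x_n\},\{y_n\}$ be bounded, let (ii) hold, and let $x_{n+1}=\beta_nx_n+(1-\beta_n)y_n$. If $\limsup(\|y_{n+1}-y_n\|-\|x_{n+1}-x_n\|)\le0$, then $\|y_n-x_n\|\to0$.*

**Lemma 2.2** (see [14]). *If $a_n\ge0$, $b_n\in(0,1)$, $\sum b_n=\infty$ and $a_{n+1}\le(1-b_n)a_n+o(b_n)$, then $a_n\to0$.*

**Lemma 2.3** (see [15, Chapter III]). *For each measurable control $\lambda:[s,\infty)\to[a,b]$ and each initial value in $F$, there is a unique locally absolutely continuous $z:[s,\infty)\to F$ with*
$$\xi(t):=u+\lambda(t)v-z(t)-\dot z(t)\in N_F(z(t))\quad\text{a.e.}\tag{2.4}$$
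*Solutions $z,\tilde z$ with controls $\lambda,\tilde\lambda$ satisfy*
$$\|z(t)-\tilde z(t)\|\le e^{s-t}\|z(s)-\tilde z(s)\|+\|v\|\int_s^te^{s'-t}|\lambda(s')-\tilde\lambda(s')|\,ds'.\tag{2.5}$$

A constant control $\lambda$ has the constant solution $P_F(u+\lambda v)$, so all these solutions are bounded. Since $\langle\xi(t),z(t+h)-z(t)\rangle\le0$ for both signs of $h$, we have $\xi\perp\dot z$ a.e. Hence $\xi$ is bounded and $z$ is Lipschitz. Letting $s\to-\infty$ in (2.5) shows that a control defined on $\mathbb R$ has exactly one bounded solution on $\mathbb R$.

**Lemma 2.4** (Bebutov–Kakutani; see [7]). *If the rest set of a flow embeds in $\mathbb R$, there is a continuous $h:X\to[0,1]$ such that the function $t\mapsto h(\varphi_tp)$, $t\in\mathbb R$, determines $p$.*

**Lemma 2.5** (see [16, Chapter V] and [17]). *Every $p\in X\setminus E$ has arbitrarily small neighbourhoods $W$ for which $(\sigma,t)\mapsto\varphi_t\sigma$ is a homeomorphism of $\Sigma\times[-\delta_0,\delta_0]$ onto $W$, for some compact $\Sigma\ni p$ and $\delta_0>0$. Moreover, $\dim\Sigma+1=\dim W\le\dim X$.*

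## 3. Main results

We begin with the statement that replaces Theorem 3.1 of [2].

**Theorem 3.1.** *Let $\{x_n\}$ be a run, put $\lambda(t)=\lambda_n$ on $[t_n,t_{n+1})$, and let $z$ be any solution of (2.4) on $[0,\infty)$. Then $\{x_n\}$ is relatively compact and $\|x_n-z(t_n)\|\to0$.*

**Proof.** Put $w_n=u+\lambda_nv$ and $T_n=J_{\lambda_n}(I-\lambda_nA)$. Let $y_n$ be the point to which $S$ is applied in (1.2).

*Step 1: boundedness.* For $q\in F$ we have $q=J_{\lambda_n}(q-\lambda_nv)$. Hence
$$\|y_n-q\|\le\|(1-\alpha_n)\Delta_n+\alpha_n(w_n-q)\|,\qquad\Delta_n=x_n-q-\lambda_n(Ax_n-v).\tag{3.1}$$
By (2.2), $\|\Delta_n\|\le\|x_n-q\|$. Thus $\|x_{n+1}-q\|\le(1-\gamma_n)\|x_n-q\|+\gamma_n\|w_n-q\|$, and $\{x_n\}$ is bounded.

*Step 2: weak cluster points.* We have $y_n-T_nx_n\to0$ by (i), and $T_{n+1}x_n-T_nx_n\to0$ by (2.1) and (iii). As $T_n$ is nonexpansive, Lemma 2.1 gives $Sy_n-x_n\to0$. Consequently
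$$0\le\|x_n-q\|-\|T_nx_n-q\|\le\|x_n-Sy_n\|+\|y_n-T_nx_n\|\to0.$$
Firm nonexpansiveness and (2.2) give
$$\|T_nx_n-q\|^2\le\|x_n-q\|^2-a(2\alpha-b)\|Ax_n-v\|^2-\|x_n-T_nx_n-\lambda_n(Ax_n-v)\|^2.$$
Therefore $Ax_n\to v$, $x_n-T_nx_n\to0$ and $x_n-Sx_n\to0$.

Let $x_{n_i}\rightharpoonup x$. Then $Sx=x$ by demiclosedness. Also $Ax=v$, because $\alpha\|Ax_{n_i}-Ax\|^2\le\langle Ax_{n_i}-Ax,x_{n_i}-x\rangle\to0$. The vectors $(x_n-T_nx_n)/\lambda_n-Ax_n\in B(T_nx_n)$ tend to $-v$, so $-v\in Bx$. Thus $x\in F$.

Squaring (3.1) and using $Ax_n\to v$, we also obtain
$$\|x_{n+1}-q\|^2\le\|x_n-q\|^2+2\gamma_n\langle w_n-x_n,x_n-q\rangle+o(\gamma_n),\tag{3.2}$$
uniformly for $q$ in bounded subsets of $F$.

*Step 3: compactness.* Let $R$ be the supremum of $\lim\|x_{m_i}-x\|^2$ over all subsequences for which $x_{m_i}\rightharpoonup x$ and this limit exists. We must show that $R=0$.

Fix $h\in(0,1)$. The constants $M,M'$ below do not depend on $h$. Choose a subsequence for which the limit is at least $R-h^2$. Then $\liminf\|x_{m_i}-y\|^2\ge R-h^2$ for every $y\in H$.

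Choose $n_i<m_i$ with $t_{m_i}-t_{n_i}\to h$. Passing to a subsequence, assume $x_{n_i}\rightharpoonup q\in F$, so that $\limsup\|x_{n_i}-q\|^2\le R$. Let $k_i$ maximize $\langle w_k-x_k,x_k-q\rangle$ over $n_i\le k\le m_i$, and assume $x_{k_i}\rightharpoonup q'\in F$.

Sum (3.2) over $[n_i,k_i)$ with the point $q$, and over $[k_i,m_i)$ with the point $q'$. This gives
$$\limsup\|x_{k_i}-q\|^2\le R+Mh,\qquad\liminf\|x_{k_i}-q'\|^2\ge R-Mh.$$
Since $\|x_{k_i}-q\|^2=\|x_{k_i}-q'\|^2+\|q-q'\|^2+o(1)$, we get $\|q-q'\|^2\le2Mh$ and $\liminf\|x_{k_i}-q\|^2\ge R-Mh$. The points $w_k$ lie in a compact segment, so
$$\limsup\langle w_{k_i}-x_{k_i},x_{k_i}-q\rangle=\limsup\big(\langle w_{k_i}-q,q'-q\rangle-\|x_{k_i}-q\|^2\big)\le-R+M'\sqrt h.$$
Summing (3.2) over $[n_i,m_i)$ now gives $R-h^2\le R+2h(-R+M'\sqrt h)$. Hence $2R\le h+2M'\sqrt h$, and $R=0$. In particular, $\operatorname{dist}(x_n,F)\to0$.

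*Step 4: tracking.* Put $z_n=z(t_n)$. Since $\langle\xi(t),x_n-z(t)\rangle\le\|\xi(t)\|\operatorname{dist}(x_n,F)$, integration over $[t_n,t_{n+1}]$ gives
$$\|x_n-z_{n+1}\|^2\le\|x_n-z_n\|^2-2\gamma_n\langle w_n-z_n,x_n-z_n\rangle+o(\gamma_n).$$
Combining this with (3.2) for $q=z_{n+1}$ yields
$$\|x_{n+1}-z_{n+1}\|^2\le(1-2\gamma_n)\|x_n-z_n\|^2+o(\gamma_n).$$
Lemma 2.2 finishes the proof. □

**Corollary 3.2.** *Put $m(t)=\int_0^te^{s-t}\lambda(s)\,ds$. Parameters satisfying (i)–(iii) give a convergent run for every problem if and only if $m(t)$ has a limit $\bar\lambda$ as $t\to\infty$. In that case*
$$x_n\to P_F(u+\bar\lambda v).$$
*This applies in particular when $\lambda_n\to\bar\lambda$.*

**Proof.** In example (1.3), $m$ solves (2.4), which proves necessity. Conversely, put $p=P_F(u+\bar\lambda v)$, $\bar\xi=u+\bar\lambda v-p$ and $y=z-p-(m-\bar\lambda)v$. Then $\dot y+y=\bar\xi-\xi$. By monotonicity of $N_F$,
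$$\tfrac12\tfrac d{dt}\|y\|^2+\|y\|^2\le\|\bar\xi-\xi\|\,\|v\|\,|m-\bar\lambda|\to0.$$
Hence $y(t)\to0$ and $z(t)\to p$. □

By Theorem 3.1, the curve $z$ has relatively compact range, and $\Omega$ is its set of limit points as $t\to\infty$. The implication in definition (4) is equivalent to
$$s_i\to\infty,\quad z(s_i)\to\Psi(p)\quad\Longrightarrow\quad z(s_i+t)\to\Psi(\varphi_tp)\ \text{ locally uniformly in }t.\tag{3.3}$$

The obstructions to realizing a flow or a space involve the set
$$\Gamma=\{P_F(u+\lambda v):a\le\lambda\le b\}.$$

**Lemma 3.3.** *The set $\Gamma$ is compact and embeds in $\mathbb R$. For each $x\in F\setminus\Gamma$ there are $q\in F$, $c>0$ and an open set $V\ni x$ such that every solution of (2.4) satisfies $\frac d{dt}\|z-q\|^2\le-c$ at almost every time at which $z\in V$.*

**Proof.** For $p=P_F(u+\lambda v)$ and $p'=P_F(u+\lambda'v)$ we have $\|p-p'\|^2\le(\lambda-\lambda')\langle v,p-p'\rangle$. So $\langle v,\cdot\rangle$ is injective on the compact set $\Gamma$.

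If $x\notin\Gamma$, the segment $\{u+\lambda v-x:a\le\lambda\le b\}$ misses $N_F(x)$. By separation, some vector in the polar cone of $N_F(x)$ has positive inner product with the whole segment. This polar cone is the closed cone generated by $F-x$, so the vector can be taken to be $q-x$ with $q\in F$. The claim follows by continuity from
$$\tfrac12\tfrac d{dt}\|z-q\|^2\le\langle u+\lambda v-z,z-q\rangle.\qquad\square$$

**Theorem 3.4.** *Every flow realized by a run is admissible.*

**Proof.** Identify $X$ with $\Omega$, and let $\pi(s)$ be a point of $\Omega$ nearest to $z(s)$. By compactness and (3.3), for every $T>0$,
$$\sup_{0\le t\le2T}\|\varphi_t\pi(s)-\pi(s+t)\|\to0\qquad(s\to\infty).$$
Given $p,q\in\Omega$, choose large times $s$ and $s'\ge s+T$ with $\pi(s)$ close to $p$ and $\pi(s')$ close to $q$. Divide $[s,s']$ into intervals with lengths in $[T,2T]$. The values of $\pi$ at the division points, with the two ends replaced by $p$ and $q$, form an $(\varepsilon,T)$-chain with $\varepsilon$ as small as we wish.

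If $x$ is a rest point, then $z(s_i+t)\to x$ uniformly on $[0,1]$ for suitable $s_i\to\infty$. By Lemma 3.3 this forces $x\in\Gamma$. Hence $E$ embeds in $\mathbb R$. □

For the converse, let $(X,\varphi)$ be a flow and let $\ell:X\to[a,b]$ be continuous. Define $\Psi_\ell(p)$ as the value at time $0$ of the bounded solution with control $t\mapsto\ell(\varphi_tp)$. By uniqueness, that solution is $t\mapsto\Psi_\ell(\varphi_tp)$. By (2.5), $\Psi_\ell$ is continuous and
$$\|\Psi_\ell-\Psi_{\tilde\ell}\|_\infty\le\|v\|\,\|\ell-\tilde\ell\|_\infty.\tag{3.4}$$

**Lemma 3.5.** *Suppose that the flow is chain transitive and $\Psi_\ell$ is injective. For any $\{\alpha_n\},\{\beta_n\}$ satisfying (i) and (ii), there are step sizes satisfying (iii) for which the run realizes the flow, whatever $x_0$ is.*

**Proof.** Take a sequence in $X$ all of whose tails are dense, and join its $j$-th term to the next by a $(1/j,1)$-chain. This defines $\pi:[0,\infty)\to X$, made of orbit segments of duration at least $1$ with jumps tending to zero. It accumulates at every point of $X$. By uniform continuity, for every $T$,
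$$\sup_{|t|\le T}\operatorname{dist}(\pi(s+t),\varphi_t\pi(s))\to0.\tag{3.5}$$
Put $\lambda_n=\ell(\pi(t_n))$. Since $\gamma_n\to0$, (3.5) gives (iii) and
$$\sup_{|t|\le T}|\lambda(s+t)-\ell(\varphi_t\pi(s))|\to0.$$
Apply (2.5) on $[s-T,s]$, let $s\to\infty$, and then let $T\to\infty$. We obtain $z(s)-\Psi_\ell(\pi(s))\to0$, so $\Omega=\Psi_\ell(X)$. If $z(s_i)\to\Psi_\ell(p)$, then $\pi(s_i)\to p$ by injectivity and compactness. Now (3.3) follows from (3.5). □

To make $\Psi_\ell$ injective we work on the boundary of $F$, under the following condition.

**(H)** There is $\bar\lambda\in(a,b)$ with $u+\bar\lambda v\notin F$ such that, near $\bar z=P_F(u+\bar\lambda v)$, the set $F$ equals $\{g\le0\}$ for a $C^\infty$ function $g$ with $\nabla g(\bar z)\ne0$.

We write $\Pi_y$ for the orthogonal projection onto $\nabla g(y)^\perp$.

**Lemma 3.6.** *Assume (H). There are $\varepsilon,c>0$ and an open ball $O$ about $\bar z$ such that*
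$$\langle u+\lambda v-y,\nabla g(y)\rangle\ge c\qquad(y\in O,\ |\lambda-\bar\lambda|\le\varepsilon).\tag{3.6}$$
*For controls with $|\lambda-\bar\lambda|\le\varepsilon$, the bounded solution on $\mathbb R$ stays in $\partial F\cap O$, within distance $\varepsilon\|v\|$ of $\bar z$. For these controls and for curves in $\partial F\cap O$, (2.4) is equivalent to*
$$\dot y=f(y,\lambda):=\Pi_y(u+\lambda v-y).\tag{3.7}$$
*All of this remains true when $\varepsilon$ is decreased.*

**Proof.** The vector $u+\bar\lambda v-\bar z$ is a positive multiple of $\nabla g(\bar z)$. This gives (3.6) on a ball on which $g$ is bounded. By (2.5), the bounded solution stays within $\varepsilon\|v\|$ of the constant solution $\bar z$, hence in $O$ if $\varepsilon$ is small.

Wherever $g(z)<0$ we have $\xi=0$, and so $\frac d{dt}g(z)\ge c$. If $g(z(s))<0$ for some $s$, then $g(z(t))\le-c(s-t)$ for all $t\le s$, which is impossible. On the boundary, $\dot z$ is tangent and $\xi$ is normal, which gives (3.7). Conversely, along a solution of (3.7) the normal component of $u+\lambda v-y$ points outwards by (3.6), so (2.4) holds. □

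**Theorem 3.7.** *Let $H=\mathbb R^d$. Fix a problem and an anchor satisfying (H), and fix $\{\alpha_n\},\{\beta_n\}$ satisfying (i) and (ii). Suppose that the principal curvatures of $\partial F$ at $\bar z$ are distinct and that $v$ is orthogonal to no principal direction there. Then every admissible flow with $2\dim X+2\le d$ is realized by a suitable choice of step sizes satisfying (iii).*

**Proof.** Put $k=\dim X$ and $r=d-1$, so that $2k<r$. By Lemma 3.5 it suffices to find $\ell$ with $\Psi_\ell$ injective. Shrinking $O$, identify $\partial F\cap O$ with an open subset of $\mathbb R^r$ by a chart, and extend $f$ to a smooth compactly supported map on $\mathbb R^r\times\mathbb R$.

*Step 1: controllability.* Along a solution of (3.7) with a $C^r$ control, define
$$b_0=\partial_\lambda f,\qquad b_{j+1}=\dot b_j-(\partial_yf)b_j\qquad(0\le j\le r-2).$$
Each $b_j$ is a smooth function of $y,\lambda,\dots,\lambda^{(j)}$. Let $L$ be the differential at $\bar z$ of the outer unit normal, and put $\tau=\|u+\bar\lambda v-\bar z\|>0$. At the constant solution, $\partial_yf=-(I+\tau L)$, so
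$$b_j=(I+\tau L)^j\Pi_{\bar z}v.$$
By the hypotheses and the Vandermonde determinant, $b_0,\dots,b_{r-1}$ are linearly independent. Decrease $\varepsilon$ so that they remain independent whenever $y$ is within $\varepsilon\|v\|$ of $\bar z$ and $\|\lambda-\bar\lambda\|_{C^r}\le\varepsilon$. We also require $[\bar\lambda-\varepsilon,\bar\lambda+\varepsilon]\subset[a,b]$.

For such a solution, fix $y(0)$, a time $T\ne0$, and a nonempty open interval $J$ between $0$ and $T$. The derivative of $y(T)$ with respect to variations of the control in $C_c^\infty(J)$ is onto $\mathbb R^r$. This is the classical argument of [18]. Otherwise a nonzero solution of the adjoint equation $\dot\eta=-(\partial_yf)^{\mathsf T}\eta$ would satisfy $\langle\eta,b_0\rangle=0$ on $J$. Since $\frac d{dt}\langle\eta,b_j\rangle=\langle\eta,b_{j+1}\rangle$, it would be orthogonal to every $b_j$, a contradiction.

*Step 2: a Baire space.* Consider the Banach space of continuous functions on $X$ with $r$ continuous derivatives along the flow. Its norm $\|\cdot\|_r$ is the largest supremum norm of the derivatives of orders $0,\dots,r$.

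Extend an embedding $E\to\mathbb R$ continuously to $X$, and mollify it along the flow. This does not change its values on $E$. After scaling and adding a constant, we obtain $\ell_0$, injective on $E$, with $\|\ell_0-\bar\lambda\|_r<\varepsilon$. The set
$$\mathcal L=\{\ell:\|\ell-\bar\lambda\|_r<\varepsilon,\ \ell=\ell_0\text{ on }E\}$$
is nonempty and open in a closed affine subspace, so it is a Baire space.

For $\ell\in\mathcal L$ and $p\in E$ we have $\Psi_\ell(p)=P_F(u+\ell_0(p)v)$. If two rest points had the same image $y$, then $\Pi_yv=0$, contrary to $b_0\ne0$. So $\Psi_\ell$ is injective on $E$.

*Step 3: changing $\Psi_\ell$ inside one box.* Let $p\notin E$, and take $W\cong\Sigma\times[-\delta_0,\delta_0]$ as in Lemma 2.5. Choose $0<\delta<\delta_0/2$ and a continuous $\chi:\Sigma\to[0,1]$, equal to $1$ on a compact neighbourhood $\Sigma_0$ of $p$ in $\Sigma$, such that
$$\operatorname{supp}\chi\times[-2\delta,2\delta]\subset\operatorname{int}W.$$
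We call the neighbourhood $U=\Sigma_0\times[-\delta,\delta]$ of $p$ the *core* of the box $W$.

For $D=(\eta,\lambda)\in\mathcal D:=\mathbb R^r\times C^r[-2\delta,2\delta]$, let $Y(t,D)$ be the solution of (3.7) with control $\lambda$ and value $\eta$ at time $0$. A function $\ell\in\mathcal L$ gives the continuous family
$$D_\sigma=(\eta_\sigma,\ell_\sigma),\qquad\eta_\sigma=\Psi_\ell(\sigma),\quad\ell_\sigma(t)=\ell(\varphi_t\sigma)\qquad(\sigma\in\Sigma).$$

*Claim.* Let a neighbourhood of $\ell$ in $\mathcal L$ be given. If a continuous family $D_\sigma^*=(\eta_\sigma^*,\ell_\sigma^*)$ is uniformly close enough to $D_\sigma$, then this neighbourhood contains $\tilde\ell$ with
$$\Psi_{\tilde\ell}=\Psi_\ell\ \text{ outside }W,\qquad\Psi_{\tilde\ell}(\varphi_t\sigma)=Y(t,D^*_\sigma)\ \text{ for }(\sigma,t)\in U.$$

By Step 1 and compactness of $\Sigma$, there are smooth functions $h_1,\dots,h_N$, compactly supported in $(-2\delta,-\delta)\cup(\delta,2\delta)$, with the following property. The map
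$$G(D,c)=\Big(Y\big({-2\delta},D+(0,{\textstyle\sum}c_jh_j)\big),\ Y\big(2\delta,D+(0,{\textstyle\sum}c_jh_j)\big)\Big)\in\mathbb R^{2r}$$
has a surjective derivative $G_\sigma=\partial_cG(D_\sigma,0)$ for every $\sigma$. The right inverse $R_\sigma=G_\sigma^{\mathsf T}(G_\sigma G_\sigma^{\mathsf T})^{-1}$ is continuous in $\sigma$.

Take $\kappa\in C_c^\infty(-2\delta,2\delta)$ equal to $1$ on $[-\delta,\delta]$, and put
$$\tilde D_\sigma=D_\sigma+\chi(\sigma)\big(\eta_\sigma^*-\eta_\sigma,\ \kappa\,(\ell_\sigma^*-\ell_\sigma)\big).$$
By the implicit function theorem, applied uniformly on the compact set $\Sigma$, the equation
$$G(\tilde D_\sigma,R_\sigma\zeta)=G(D_\sigma,0)$$
has a unique small solution $\zeta(\sigma)$. It is continuous, vanishes where $\chi=0$, and tends uniformly to zero as $D^*\to D$. Put $c(\sigma)=R_\sigma\zeta(\sigma)$.

Define $\tilde\ell$ on $\Sigma\times[-2\delta,2\delta]$ as the control component of $\tilde D_\sigma+(0,\sum c_j(\sigma)h_j)$, and put $\tilde\ell=\ell$ elsewhere. The change is supported in $\operatorname{int}W$, which misses $E$. It vanishes near $t=\pm2\delta$ and is small in $\|\cdot\|_r$. So $\tilde\ell$ lies in the given neighbourhood.

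The new solution arcs are uniformly close to the old ones, so they stay in $O$, and they have the same endpoints. Replacing the old arc by the new one at each passage of an orbit through the box therefore gives a bounded solution for $\tilde\ell$. By uniqueness it is the solution that defines $\Psi_{\tilde\ell}$. This proves the claim.

*Step 4: general position.* Let $U'$ be either $E$ or the core of a box disjoint from $W$. We show that
$$\{\ell\in\mathcal L:\Psi_\ell(U)\cap\Psi_\ell(U')=\emptyset\}\tag{3.8}$$
is dense in $\mathcal L$. It is open by (3.4).

The existence of a box implies $k\ge1$ and $\dim\Sigma\le k-1$. So $\Sigma$ has finite open covers of arbitrarily small mesh in which each point lies in at most $k$ members. Take a subordinate partition of unity $\{\psi_i\}$ and a point $\sigma_i$ in each member. The family
$$D^0_\sigma=\sum_i\psi_i(\sigma)D_{\sigma_i}$$
approximates $D_\sigma$ uniformly. Its range lies in a finite union $P\subset\mathcal D$ of simplices of dimension at most $k-1$.

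If $U'$ is a core, first apply this approximation and the claim in its box. After an arbitrarily small change of $\ell$, the set $\Psi_\ell(U')$ then lies in a finite union $Z$ of Lipschitz images of $k$-dimensional cubes. If $U'=E$, this is already true, since $\lambda\mapsto P_F(u+\lambda v)$ is Lipschitz.

Now, starting from this $\ell$, apply the claim in $W$ with $D^*_\sigma=D^0_\sigma+(\omega,0)$ and $\omega\in\mathbb R^r$ small. The image of $U'$ does not change. If it meets the new image of $U$, then
$$Y\big(t,(\eta+\omega,\lambda)\big)=y\quad\text{for some }(\eta,\lambda)\in P,\ |t|\le\delta,\ y\in Z.$$
Solving (3.7) from time $t$ to time $0$ expresses $\omega$ as a locally Lipschitz function of $((\eta,\lambda),t,y)$. These variables involve at most $(k-1)+1+k=2k<r$ parameters, so the exceptional $\omega$ form a null set. Hence (3.8) is dense.

*Step 5: conclusion.* By the Lindelöf property, countably many products $U\times U'$ as in Step 4 cover all pairs $(p,p')$ with $p\ne p'$ and $p\notin E$. By Baire's theorem, some $\ell$ belongs to all the corresponding sets (3.8). Together with Step 2, this shows that $\Psi_\ell$ is injective. □

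In infinite dimensions a single problem serves for all admissible flows.

**Theorem 3.8.** *Fix a problem with $u=0$ and $F=\{z:\langle Qz,z\rangle\le1\}$, where $Q$ is bounded and self-adjoint with spectrum in $(0,\infty)$. Suppose that $v,Qv,Q^2v,\dots$ are linearly independent and that $\bar\lambda v\notin F$ for some $\bar\lambda\in(a,b)$. Fix $\{\alpha_n\},\{\beta_n\}$ satisfying (i) and (ii). Then every admissible flow is realized by a suitable choice of step sizes satisfying (iii).*

**Proof.** Condition (H) holds with $g(z)=\langle Qz,z\rangle-1$. Take $\varepsilon$ as in Lemma 3.6, with $[\bar\lambda-\varepsilon,\bar\lambda+\varepsilon]\subset[a,b]$. Let $\lambda$ be a continuous control with values in this interval, and let $z$ be its bounded solution. We first show that $z(0)$ determines $\lambda$ on $(-\infty,0]$.

By Lemma 3.6,
$$\langle Qz,z\rangle=1,\qquad\dot z+z+\mu Qz=\lambda v,$$
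where $\mu=\langle\lambda v-z,Qz\rangle/\|Qz\|^2$ lies between two positive constants. Thus $\theta(s)=\int_s^0\mu$ is a homeomorphism of $(-\infty,0]$ onto $[0,\infty)$. Let $\nu$ be the image under $\theta$ of the finite measure $e^s\lambda(s)\,ds$. Variation of constants gives
$$e^sz(s)=\Xi(\theta(s)),\qquad\Xi(\vartheta):=\int_{[\vartheta,\infty)}e^{-(\vartheta'-\vartheta)Q}v\ \nu(d\vartheta').$$
In particular $z(0)=\hat\nu(Q)v$, where $\hat\nu$ is the Laplace transform of $\nu$.

Hence $z(0)$ determines $\hat\nu$ on the support of the spectral measure of $v$. This support is a compact subset of $(0,\infty)$, and it is infinite because no nonzero polynomial in $Q$ annihilates $v$. By analyticity and uniqueness of Laplace transforms, $z(0)$ determines $\nu$, and therefore $\Xi$. It then determines $\theta$, since
$$\theta^{-1}(\vartheta)=\tfrac12\log\langle Q\Xi(\vartheta),\Xi(\vartheta)\rangle.$$
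Finally, $\nu$ and $\theta$ determine $\lambda$ on $(-\infty,0]$.

Now take $h$ from Lemma 2.4 and put
$$\ell(p)=\bar\lambda+\frac\varepsilon2\int_{\mathbb R}h(\varphi_sp)e^{-s^2}\,ds.$$
Suppose $\Psi_\ell(p)=\Psi_\ell(p')$. Then $\ell(\varphi_tp)=\ell(\varphi_tp')$ for $t\le0$. Both functions are real analytic, so they agree on $\mathbb R$. Convolution with the Gaussian is injective on bounded continuous functions, because its Fourier transform has no zero. Hence $h(\varphi_tp)=h(\varphi_tp')$ for all $t$, and $p=p'$. Lemma 3.5 now applies. □

**Remark 3.9.** Explicit problems come from (2.3). For Theorem 3.7 one may take
$$F=\Big\{z\in\mathbb R^d:z_d\le-\tfrac12\sum_{i<d}i\,z_i^2\Big\},\qquad v=(1,\dots,1),\qquad u=e_d-\bar\lambda v.$$
Already for $d=4$ this problem realizes the suspension of the two-sided shift on two symbols, a flow of positive entropy. For Theorem 3.8 one may take $H=\ell^2$, $Qe_i=(1+1/i)e_i$ and $v_i=2/(ai)$. In that example the anchor is itself a solution of (1.1).

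## 4. Applications

We first decide which polyhedra are cluster sets. Here the run is not assumed to realize a flow. A *bridge* of a finite simplicial complex is an edge that lies on no cycle of its 1-skeleton.

**Theorem 4.1.** *Let $K$ be a nonempty finite simplicial complex. Then $|K|$ is homeomorphic to the cluster set of some run if and only if $K$ is connected and no vertex lies on three bridges. In that case $|K|$ carries an admissible flow. It therefore occurs for every problem in Theorem 3.8, and for every problem in Theorem 3.7 with $d\ge2\dim K+2$.*

**Proof.** *Necessity.* Identify $|K|$ with $\Omega$. This set is connected, being the limit set of the continuous, relatively compact curve $z$. We show that every bridge lies in $\Gamma$. This suffices, since three edges with a common vertex do not embed in $\mathbb R$.

Suppose that a bridge is not contained in $\Gamma$. As $\Gamma$ is closed, some interior point $x$ of the bridge lies outside it. Take $q$ and $V$ from Lemma 3.3. There is a continuous $\psi:\Omega\to[0,1]$ that maps the bridge homeomorphically onto $[0,1]$ and takes the values $0$ and $1$ on its two sides. Extend $\psi$ continuously to $H$. Choose $0<c_1<c_2<1$ so that the arc $\Omega\cap\psi^{-1}[c_1,c_2]$ lies in $V$, and let $y_1,y_2$ be its corresponding endpoints.

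The function $\psi(z(t))$ has lower limit $0$ and upper limit $1$. So there are intervals $[s_i,s_i']$, with $s_i\to\infty$, on which it passes from $c_1$ to $c_2$ without leaving $[c_1,c_2]$. By compactness, $z(s_i)\to y_1$, $z(s_i')\to y_2$, and $z\in V$ on these intervals for large $i$. Their lengths are bounded away from zero because $z$ is Lipschitz. Lemma 3.3 gives $\|y_2-q\|<\|y_1-q\|$. The passages from $c_2$ to $c_1$ give the opposite inequality, a contradiction.

*Sufficiency.* By Robbins' theorem [19], a connected graph without bridges has a strongly connected orientation. Hence we can orient the edges of $K$ other than bridges so that each lies on a directed cycle. For each simplex $\sigma$ of dimension at least two, choose a point $q_\sigma$ inside one of its edges, with all these points distinct. Such edges are not bridges.

On the 1-skeleton, keep the bridges, the vertices and the points $q_\sigma$ at rest. Let each remaining open interval be one orbit, directed by the orientation. Chains can follow these orbits and can cross an arc of rest points in either direction. So this flow is chain transitive.

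We extend the flow over the other simplices in order of increasing dimension. Let $c_\sigma$ be the barycentre of $\sigma$, and write the points of $\sigma$ as $(1-\rho)c_\sigma+\rho x$ with $x\in\partial\sigma$ and $0\le\rho\le1$. Let $x$ follow the flow already defined, and let
$$\dot\rho=\rho(1-\rho)\operatorname{dist}(x,q_\sigma).$$
This is a continuous flow on $\sigma$ extending the one on $\partial\sigma$. It adds exactly the segment $[c_\sigma,q_\sigma]$ to the rest set.

Consider an orbit inside $\sigma$, in either time direction. Either $\rho$ tends to $0$ or $1$, or $\operatorname{dist}(x,q_\sigma)$ is integrable in that direction. In both cases the limit set meets $\partial\sigma\cup[c_\sigma,q_\sigma]$. Chains lead from any point to each point of its forward limit set, and to any point from each point of its backward limit set. Hence the extension preserves chain transitivity.

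The bridges form a forest in which every degree is at most two. So the final rest set is a finite disjoint union of points and arcs, and the flow is admissible. □

**Corollary 4.2.** *For every $k\ge1$, the conclusion of Theorem 3.7 fails for some admissible flow of dimension $k$ if $d=2k+1$ and $[a,b]$ is a sufficiently short interval about $\bar\lambda$.*

**Proof.** Extend the control of a run by $\bar\lambda$ to negative times. By Theorem 3.1 and Lemma 3.6, its cluster set lies in one chart of $\partial F$, so it embeds in $\mathbb R^{2k}$. The $k$-skeleton of the $(2k+2)$-dimensional simplex is connected and has no bridges, so it carries an admissible flow by Theorem 4.1. By the van Kampen–Flores theorem [20], it does not embed in $\mathbb R^{2k}$. □

Finally, we recover the two applications given in [2], Theorems 4.2 and 4.6 there, which concern variational inequalities and equilibrium problems.

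**Corollary 4.3.** *If $\langle v,z-z'\rangle=0$ for all $z,z'\in F$, then every run converges strongly to $P_Fu$. This holds when $B=N_C$ and when $A=0$.*

**Proof.** Under this hypothesis the constant $P_Fu$ solves (2.4) for every control, so Theorem 3.1 applies. If $A=0$, then $v=0$. If $B=N_C$, the variational inequalities at $z$ and $z'$ give $\langle v,z'-z\rangle\ge0$ and $\langle v,z-z'\rangle\ge0$. □
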